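\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\g}{\mathfrak{g}}

\title{Exact Fermions and Supersymmetry\\ in Neural Networks of Random Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every fermionic field theory whose correlators are tempered distributions of uniform order is realized exactly by a single-layer Grassmann neural network whose width is random and almost surely finite. The output weights are Gaussian Grassmann variables, the other parameters follow an ordinary probability law, and the mean width is arbitrary. Each smeared correlator is the mean of a Pfaffian with finite variance. Bosons can be included by means of nilpotent or complex output weights. If the connected correlators are measures of uniform polynomial growth in momentum space, cosine neurons suffice, and off-shell supersymmetry holds already at fixed width and fixed input weights. This gives finite-width, reflection-positive realizations of the free Dirac spinor without a cutoff and of supersymmetric quantum mechanics with any polynomial superpotential of even degree. Conversely, a unitary fermionic theory built from i.i.d.\ neurons with a bounded number of Grassmann parameters each is generalized free, even at infinite width, and is trivial if the width is bounded.
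\end{abstract}

\tableofcontents

\section{Introduction}

Wide neural networks with random parameters approach Gaussian processes \cite{Neal}, which are free field theories. Neural network field theory (NN-FT) builds on this by taking an architecture $\phi_\theta(x)$ and a parameter density $P(\theta)$ as the definition of a theory \cite{HMS,Halverson}, with correlators
\begin{equation}
G^{(n)}(x_1,\dots,x_n)=\int d\theta\,P(\theta)\,\phi_\theta(x_1)\cdots\phi_\theta(x_n).
\end{equation}
Symmetries come from invariances of $P$ \cite{MSH}, and interactions from finite width or from correlations between parameters \cite{Demirtas}.

Frank, Halverson, Maiti and Ruehle \cite{FHMR} brought fermions into this framework by allowing Grassmann-valued parameters; see \cite{HuangZhou} for a different approach. They proved a Grassmann Central Limit Theorem and used it to obtain the free Dirac spinor, with a momentum cutoff, at infinite width. At finite width their network acquires a four-fermion interaction of order $1/N$. They also constructed supersymmetric ensembles. These are in general not reflection positive, and combining supersymmetry with the reflection-positive constructions of \cite{FerkoHalverson} was left open.

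Two lines of work have since developed for bosons. Ferko, Halverson and Mutchler \cite{FHM} showed that every probability measure on tempered distributions has a network description with countably many parameters. Their theorem does not cover Grassmann fields. For finite networks the results are negative. Harvey \cite{Harvey} ruled out non-trivial reflection-positive, Euclidean invariant ensembles of finite pointwise variance in $d\geq2$, and showed that the cosine network for the harmonic oscillator violates reflection positivity at every finite width. Ferko and Mutchler \cite{FerkoMutchler} showed that broad classes of finite networks violate some Osterwalder--Schrader axiom, and asked whether the same holds for theories with a sign problem. Further obstructions and error bounds appear in \cite{Hashimoto,Zhang}, and reflection positivity at finite width is listed as an open problem in \cite{Frank}. These obstructions concern real-valued networks. Together they suggest that a quantum field theory can only be reached in a limit.

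In this paper we show that no limit is needed for fermions, provided that the width is itself drawn at random. We will prove in Section \ref{sec:univ}:

\begin{center}
\begin{minipage}{.88\textwidth}
\textbf{Finite-width universality:} every fermionic theory whose correlators are tempered distributions of uniform order is exactly the average of a single-layer Grassmann network with finitely many neurons in each draw.
\end{minipage}
\end{center}

\noindent Since the correlators agree exactly, the network has every property that the target correlators have, including Euclidean covariance, reflection positivity and clustering.

The mechanism has two parts. If a network is the sum of a Poisson number of i.i.d.\ blocks, then the \emph{moments} of one block become the \emph{cumulants} of the network. For real variables this is restrictive, since a non-zero second moment forces a non-zero fourth moment. Grassmann variables obey no such inequality. A neuron with one pair of Grassmann weights has only a second moment, so a Poisson number of them is exactly Gaussian. Secondly, correlating the phases of $n$ neurons produces a block with only an $n$-th moment, which can be chosen at will.

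Section \ref{sec:networks} sets up the formalism. Section \ref{sec:univ} proves universality and includes bosons by means of nilpotent or complex output weights. Section \ref{sec:applications} gives an explicit network for the free Dirac spinor without a cutoff. It also shows that, with momentum and volume cutoffs, local fermionic interactions receive no finite-width corrections at any coupling. Section \ref{sec:susy} treats theories whose cumulants are measures of uniform polynomial growth in momentum space, and shows that their off-shell supersymmetry holds at fixed width and input weights. Applied to supersymmetric quantum mechanics with an even-degree superpotential, this solves the problem left open in \cite{FHMR}. Section \ref{sec:rigidity} proves a converse: a non-trivial unitary fermionic theory needs unbounded width, and if it is interacting and built from i.i.d.\ blocks, the number of Grassmann parameters per block must be unbounded too.

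Universality is a representation theorem. It takes the correlators as input and does not prove the existence of any new field theory. Its estimators have finite variance, but we do not claim that the variance is small. Nor do we realize bosons by real-valued networks, so there is no conflict with the obstructions above.

Several ingredients have antecedents. That a Poisson number of i.i.d.\ rank-one matrices preserves determinants in expectation is known in randomized linear algebra \cite{DLM}. Corney and Drummond \cite{CorneyDrummond} wrote states of finitely many fermionic modes as positive mixtures of Gaussian operators. Complex weights can be represented by probability measures on a complexified space \cite{Salcedo,Weingarten}, and Schwinger functions by complex measures under growth conditions \cite{BorchersYngvason}. Our cosine neurons are random Fourier features \cite{RahimiRecht}. The converse in Section \ref{sec:rigidity} uses a version for arbitrary statistics of a theorem on scalar fields due to Greenberg and Licht \cite{GreenbergLicht} and Robinson \cite{Robinson}.

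\section{Grassmann Networks of Random Width}\label{sec:networks}

\subsection{Correlators and Generating Functionals}

Let $\K$ be $\R$ or $\C$. We consider a field $\Phi$ on $\R^d$ with $D_0$ bosonic and $D_1$ fermionic components, and put $V=V_0\oplus V_1=\K^{D_0}\oplus\K^{D_1}$ and $D=D_0+D_1$. A complex field and its conjugate count as separate components. A test function is a Schwartz function with values in $V_0$ (even) or $V_1$ (odd), and $\Phi(f)=\sum_a\int\Phi_af_a$. We write
\[
\|f\|_s=\max_{|\alpha|+|\beta|\leq s}\,\sup_x|x^\alpha\partial^\beta f(x)|,\qquad \jb{z}=(1+|z|^2)^{1/2}\quad(z\in\R^k).
\]

\begin{definition}\label{def:theory}
A \emph{theory} is a sequence $Z=(G^{(n)})_{n\geq0}$ of graded-symmetric $\K$-multilinear forms on test functions, with $G^{(0)}=1$, that vanish when the number of odd arguments is odd and have \emph{uniform order}: for some $s$ independent of $n$,
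\begin{equation}\label{eq:order}
|G^{(n)}(f_1,\dots,f_n)|\leq C_n\prod_{i=1}^n\|f_i\|_s .
\end{equation}
The theory is \emph{fermionic} if $D_0=0$.
\end{definition}

The bound \eqref{eq:order} is the regularity condition $(E0'')$ of Osterwalder and Schrader \cite{OS}, except that the constants $C_n$ may grow arbitrarily fast. No symmetry or positivity is assumed. The forms are defined on all test functions, so a choice of contact terms is part of the data.

We regard $Z$ as the generating functional. Multiplication of generating functionals is the associative product
\begin{equation}\label{eq:product}
(FF')(f_1,\dots,f_n)=\sum_{I\subset\{1,\dots,n\}}\pm\,F(f_I)\,F'(f_{I^c}),
\end{equation}
where the sign comes from reordering the odd test functions. Even elements commute with everything. The sum of independent fields has the product of their generating functionals. The cumulants $\kappa^{(n)}$ are the components of $\kappa=\log Z$, and they also satisfy \eqref{eq:order}.

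An ordinary function $\rho$ with values in $V_0$ or $V_1$ defines an element $f\mapsto\rho(f)$ of degree one. A product of $n$ such elements is a graded symmetrization,
\begin{equation}\label{eq:sym}
(\rho_1\cdots\rho_n)(f_1,\dots,f_n)=\sum_{\pi\in S_n}\pm\prod_j\rho_j(f_{\pi(j)}).
\end{equation}

\subsection{Architecture}

A \emph{Gaussian pair} consists of Grassmann variables $\gamma,\gamma'$ with density $e^{\gamma\gamma'}$, so that $\jb{1}=\jb{\gamma\gamma'}=1$ and $\jb{\gamma}=\jb{\gamma'}=0$. Our networks have the single-layer form
\begin{equation}\label{eq:network}
\Phi(x)=\sum_{j=1}^N a_j\,\rho_j(x).
\end{equation}
Each neuron $\rho_j$ is an ordinary function with values in $V_0$ or $V_1$. Odd neurons are grouped in pairs $(j,j')$, whose output weights $(a_j,a_{j'})$ form a Gaussian pair. An unpaired odd neuron has weight zero. An even neuron has the nilpotent weight $a_j=\gamma\gamma'$, built from a Gaussian pair of its own. Different pairs are independent. For fermions this is the architecture with Grassmann output weights of \cite{FHMR}.

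All remaining parameters, including $N$, are denoted $\theta$. They are drawn from an ordinary probability law, with expectation $\E$. At fixed $\theta$ the Berezin integral $\jb{\cdot}_\theta$ gives correlators $G_\theta^{(n)}$ with generating functional
\begin{equation}\label{eq:Ztheta}
Z_\theta=\prod_{\text{odd pairs}}(1+\rho_j\rho_{j'})\prod_{\text{even neurons}}(1+\rho_j).
\end{equation}
In the fermionic case $Z_\theta=\exp K_\theta$, where $K_\theta=\sum\rho_j\rho_{j'}$ is an antisymmetric kernel of rank at most $N$, and $G^{(n)}_\theta$ is the Pfaffian of the matrix $K_\theta(f_i,f_k)$. In general every moment of the weights is $0$ or $\pm1$, so
\begin{equation}\label{eq:trivialbound}
|G_\theta^{(n)}(f_1,\dots,f_n)|\leq\prod_{i=1}^n\sum_{j=1}^N|\rho_j(f_i)|.
\end{equation}
The correlators of the network are $\E\,G_\theta^{(n)}$.

\subsection{Poisson Width}

A \emph{block} is a network of the form \eqref{eq:network} that serves as a summand of a larger one.

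\begin{lemma}\label{lem:poisson}
Let a network be the sum of $L$ i.i.d.\ blocks, where $L$ is independent of the blocks and has finite moments. Suppose that for each $f$ the sum of $|\rho_j(f)|$ over one block has finite moments. Then every $G_\theta^{(n)}(f_1,\dots,f_n)$ has finite moments. If $1+w$ is the averaged generating functional of one block, then
\begin{equation}\label{eq:compound}
\E Z_\theta=\sum_{k\geq0}\frac{m_k}{k!}\,w^k,\qquad m_k=\E\big[L(L-1)\cdots(L-k+1)\big].
\end{equation}
If $L$ is Poisson with mean $\lambda$, then $\log\E Z_\theta=\lambda w$.
\end{lemma}

\begin{proof}
By Minkowski's inequality, the $p$-th moment of $\sum_j|\rho_j(f)|$ is at most $\E L^p$ times that of one block. The first claim follows from \eqref{eq:trivialbound} and H\"older's inequality. By independence, $\E Z_\theta=\E(1+w)^L$. The binomial theorem gives \eqref{eq:compound}, which is a finite sum in each degree. For a Poisson variable, $m_k=\lambda^k$.
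\end{proof}

\section{Universality at Finite Width}\label{sec:univ}

We use two kinds of neurons. Localized ones realize every theory. Plain cosines realize the following class, and have the advantage of making symmetries manifest.

\begin{definition}\label{def:spectral}
Put $\hat f(W)=\int f(x)e^{iW\cdot x}d^dx$. A theory is \emph{spectral} if
\begin{equation}\label{eq:spectral}
\kappa^{(n)}=\int\mu_n(dW)\,\kappa_W,\qquad
\kappa_W(f_1,\dots,f_n)=k_n(W)\big[\hat f_1(W_1),\dots,\hat f_n(W_n)\big].
\end{equation}
Here $W=(W_1,\dots,W_n)$, each $k_n(W)$ is an even $n$-linear form on $\C^D$ of Hilbert--Schmidt norm at most one, and $\mu_n$ is a positive measure with $\int\mu_n(dW)\prod_j\jb{W_j}^{-s}<\infty$ for some $s$ independent of $n$.
\end{definition}

For example, a theory is spectral if each momentum-space cumulant is $\delta(\sum_jW_j)$ times a function bounded by $C_n\prod_j\jb{W_j}^{r}$, with $r$ independent of $n$.

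\begin{theorem}\label{thm:main}
Let a theory in the sense of Definition \ref{def:theory} be given, and let $\bar N>0$.
\begin{enumerate}
\item[(a)] There is a network \eqref{eq:network}, made of a Poisson number of i.i.d.\ blocks and with mean width $\E N=\bar N$, such that
\[
\E\,G_\theta^{(n)}(f_1,\dots,f_n)=G^{(n)}(f_1,\dots,f_n)
\]
for all $n$ and all test functions. Its neurons are
\[
\rho(x)=A\,\mathbf e\,e^{-|x-y|^2/2}\cos(W\cdot x+b),
\]
with $A\in\K$ and $\mathbf e$ a unit vector in $V_0$ or $V_1$. The width $N$ and each $G_\theta^{(n)}(f_1,\dots,f_n)$ have finite moments of all orders.
\item[(b)] If the theory is spectral, the same holds with neurons $\rho(x)=A\,\mathbf e\cos(W\cdot x+b)$. The law of this network is invariant under every symmetry of the theory of the form $\Phi(x)\to S\Phi(R^{-1}(x-y))$, where $R\in O(d)$ and $S$ is a linear isometry of $V$ that preserves the grading.
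\end{enumerate}
\end{theorem}

In particular, every fermionic theory is a positive mixture of free theories of finite rank, and their kernels can be taken real if the correlators are real. Real bosons have no such property, since a mixture of centered Gaussians has a non-negative fourth cumulant.

\subsection{Blocks with a Single Moment}

Both parts of the theorem reduce to the following lemma.

\begin{lemma}\label{lem:blocks}
Suppose that for each $n\geq1$ there are random neurons $v_1,\dots,v_n$, a random scalar $h\in\K$ with $|h|\leq1$, and a constant $B_n\geq1$ such that:
\begin{enumerate}
\item[(i)] $|v_j(f)|\leq\|f\|_*$ for a seminorm $\|\cdot\|_*$ that does not depend on $n$;
\item[(ii)] for each $j$, the joint law is unchanged by $(h,v_j)\to(-h,-v_j)$;
\item[(iii)] $h=0$ if an odd number of the $v_j$ are odd;
\item[(iv)] $\kappa^{(n)}=B_n\,\E[h\,v_1\cdots v_n]$.
\end{enumerate}
Then there is a network with the correlators, mean width and moment bounds of Theorem \ref{thm:main}, whose neurons are scalar multiples of the $v_j$.
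\end{lemma}

\begin{proof}
Define a probability distribution $p_n$ and constants $\lambda,t_n$ by
\begin{equation}
p_n=\frac{c}{n!\,B_n},\qquad \lambda=\frac{\bar N}{\sum_nnp_n},\qquad t_n=\Big(\frac{B_n}{\lambda p_n}\Big)^{1/n}.
\end{equation}
To draw a block, first draw its size $n$ from $p_n$, then draw $(h,v_1,\dots,v_n)$, and set
\begin{equation}
\rho_1=t_nhv_1,\qquad \rho_j=t_nv_j\quad(2\leq j\leq n).
\end{equation}
Pair the odd neurons consecutively. The network is the sum of a Poisson number of such blocks with mean $\lambda$, so its mean width is $\bar N$. The width has finite moments because $p_n\leq c/n!$.

We first check integrability. By (i), the sum of $|\rho_j(f)|$ over a block of size $n$ is at most $nt_n\|f\|_*$. Moreover
\begin{equation}
p_n(nt_n)^k=n^k\lambda^{-k/n}c^{1-k/n}(n!)^{k/n-1}B_n^{2k/n-1}.
\end{equation}
For $n\geq2k$ this is at most a constant times $n^k/\sqrt{n!}$. It is therefore summable in $n$ for every $k$, and Lemma \ref{lem:poisson} applies.

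Now expand \eqref{eq:Ztheta} for a block of size $n$. Each term is a product $\prod_{j\in I}\rho_j$, taken in increasing order, over a subset $I\subset\{1,\dots,n\}$ that depends only on the parities of the neurons. Suppose that $I$ is neither empty nor the full set. If $1\notin I$, apply (ii) to some $j\in I$. If $1\in I$, apply it to some $j\notin I$, which reverses $h$ and no other factor. In both cases the term changes sign, so its mean is zero.

The full product occurs exactly when the number of odd neurons is even, and otherwise it vanishes by (iii). The averaged functional of a block of size $n$ is therefore
\begin{equation}\label{eq:oneblock}
1+t_n^n\,\E[h\,v_1\cdots v_n].
\end{equation}
By (iv), $\lambda w=\sum_n\lambda p_nt_n^nB_n^{-1}\kappa^{(n)}=\kappa$. Lemma \ref{lem:poisson} gives $\E Z_\theta=e^\kappa=Z$.
\end{proof}

Blocks of size $n$ may be omitted when $\kappa^{(n)}=0$, since \eqref{eq:oneblock} then equals one.

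In both constructions below, the phases $b_j$ are i.i.d.\ and uniform on $[-\pi,\pi]$. The polarizations $\mathbf e_j$ are also i.i.d.: choose a parity $\epsilon$ with probability $D_\epsilon/D$, and then a uniform unit vector in $V_\epsilon$. Thus
\begin{equation}\label{eq:pol}
\E[\mathbf e_a\bar{\mathbf e}_{a'}]=\delta_{aa'}/D.
\end{equation}
The sign flip in (ii) will be $b_j\to b_j+\pi$.

\subsection{Localized Neurons}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
For $z=(y,W)\in\R^{2d}$ and $\omega=(z,b,\mathbf e)$, put
\[
u_\omega(x)=\pi^{-d/4}\,\mathbf e\,e^{-|x-y|^2/2}\cos(W\cdot x+b).
\]
We use two elementary facts about these functions \cite{Grochenig}. First, $\|u_\omega\|_s\leq C\jb{z}^s$. Second, $\sup_\omega\jb{z}^r|u_\omega(f)|$ is finite for every $r$ and every Schwartz function $f$. There is a resolution of the identity
\begin{equation}\label{eq:resolution}
f=\frac{2D}{(2\pi)^d}\int d^{2d}z\;\E_{b,\mathbf e}\big[u_\omega(f)\,\bar u_\omega\big].
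\end{equation}
Indeed, the average over $b$ gives $\frac12\cos(W\cdot(x-x'))$, the average over $\mathbf e$ is \eqref{eq:pol}, the $W$ integral sets $x=x'$, and the $y$ integral equals one. By the two facts, \eqref{eq:resolution} converges absolutely in every Schwartz norm.

Draw $z_1,\dots,z_n$ independently with density proportional to $\jb{z}^{-2d-1}$. With $s$ as in \eqref{eq:order}, set
\begin{equation}
v_j=\jb{z_j}^{s+2d+1}u_{\omega_j},\qquad
h=c_n\,\frac{\kappa^{(n)}(\bar u_{\omega_1},\dots,\bar u_{\omega_n})}{\prod_j\jb{z_j}^s}.
\end{equation}
Uniform order gives $|h|\leq1$ for small $c_n>0$. Condition (i) holds with $\|f\|_*=\sup_\omega\jb{z}^{s+2d+1}|u_\omega(f)|$. Conditions (ii) and (iii) hold because $\kappa^{(n)}$ is multilinear and even.

Inserting \eqref{eq:resolution} in each argument of $\kappa^{(n)}$ shows that $\E[h\prod_jv_j(f_j)]$ is a positive constant times $\kappa^{(n)}(f_1,\dots,f_n)$. Since $\kappa^{(n)}$ is graded symmetric, the symmetrization \eqref{eq:sym} only adds a factor $n!$. This is (iv), and $B_n\geq1$ after decreasing $c_n$.
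\end{proof}

\subsection{Cosine Neurons}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take $\mu_n$ to be the total variation of the momentum-space cumulant in the Hilbert--Schmidt norm, plus its image under $W\to-W$. Then \eqref{eq:spectral} still holds and $\mu_n$ is even. If $\mu_n=0$, take $W=0$ and $h=0$. Otherwise draw $W$ from the probability measure proportional to $\prod_j\jb{W_j}^{-s}\mu_n(dW)$, and set
\begin{align}
v_j(x)&=\jb{W_j}^s\,\mathbf e_j\cos(W_j\cdot x+b_j),\\
h&=c_n\Big(k_n(W)[\bar{\mathbf e}_1,\dots,\bar{\mathbf e}_n]\,e^{-i\sum_jb_j}+k_n(-W)[\bar{\mathbf e}_1,\dots,\bar{\mathbf e}_n]\,e^{i\sum_jb_j}\Big),\label{eq:h}
\end{align}
with $0<c_n\leq\frac12$. If $\K=\R$, then $k_n(-W)=\overline{k_n(W)}$ almost everywhere, so $h$ is real.

Condition (i) holds with $\|f\|_*=\sup_W\jb{W}^s|\hat f(W)|$, and (ii) and (iii) are clear from \eqref{eq:h}. Since $\E_b[e^{\mp ib}\cos(W\cdot x+b)]=\frac12e^{\pm iW\cdot x}$, equation \eqref{eq:pol} gives
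\begin{equation}\label{eq:conditional}
\E_{b,\mathbf e}\Big[h\prod_jv_j(f_j)\Big]=\frac{c_n\prod_j\jb{W_j}^s}{(2D)^n}\,(\kappa_W+\kappa_{-W})(f_1,\dots,f_n).
\end{equation}
Averaging over $W$ gives a positive multiple of $\kappa^{(n)}$, and (iv) follows as before.

A transformation $\Phi(x)\to S\Phi(R^{-1}(x-y))$ acts on the parameters by
\[
(W_j,b_j,\mathbf e_j)\to(RW_j,\;b_j-RW_j\cdot y,\;S\mathbf e_j).
\]
If it is a symmetry of the theory, then $\mu_n$ is invariant under $R$, and for almost every $W$
\[
k_n(RW)[\xi_1,\dots,\xi_n]=e^{-i\sum_jRW_j\cdot y}\,k_n(W)[S^T\xi_1,\dots,S^T\xi_n].
\]
Since $S^T\bar S=1$, the transformation preserves $h$. It also preserves the law of $(W,b,\mathbf e)$, and hence the law of the network.
\end{proof}

\subsection{Bosons without Grassmann Variables}

The weight $a=\gamma\gamma'$ of an even neuron enters only through its moments, $\jb{a}=1$ and $\jb{a^k}=0$ for $k\geq2$. The complex random variable
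\begin{equation}
a=2e^{i\varphi},\qquad P(\varphi)=\frac{1+\cos\varphi}{2\pi},
\end{equation}
has the same moments. Using it instead changes \eqref{eq:trivialbound} by at most a factor $2^n$, which proves the following.

\begin{corollary}\label{cor:complex}
Every bosonic theory in the sense of Definition \ref{def:theory} is given exactly by the moments $\E[\Phi(f_1)\cdots\Phi(f_n)]$ of a complex-valued single-layer network, with an ordinary probability law and almost surely finite width.
\end{corollary}

This bears on the question of \cite{FerkoMutchler}. Once the width may be random, complex-valued networks need not violate any axiom, whether or not the target has a sign problem.

\section{Applications in Fermionic Field Theories}\label{sec:applications}

For theories given by an action, the network can be written down without knowing the interacting correlators.

\subsection{Free Dirac Spinors}

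Following \cite{FHMR}, we use the four-dimensional Euclidean Lagrangian $\Psi^\dagger\gamma^5(\gamma^\mu\partial_\mu+m)\Psi$ of \cite{vNW}, with $m>0$. The matrix
\[
\mathcal D(W)=\gamma^5(i\gamma\cdot W+m)
\]
is Hermitian and traceless, and its square is $E^2=W^2+m^2$. Its eigenspaces for $\pm E$ are therefore two-dimensional. The propagator is
\begin{equation}\label{eq:prop}
G(x,y)=\int\frac{d^4W}{(2\pi)^4}\,\frac{\mathcal D(W)}{E^2}\,e^{iW\cdot(x-y)}.
\end{equation}

Let $N$ be Poisson with mean $\lambda>0$. For each neuron draw a momentum $W$ with density $P(W)\propto\jb{W}^{-5}$, a uniform phase $b$, a uniform sign $\varepsilon$, and a uniform unit vector $\mathbf e$ in the eigenspace of $\mathcal D(W)$ with eigenvalue $\varepsilon E$. Give the neuron a single complex Gaussian Grassmann weight $\alpha$ with $\jb{\alpha\alpha^*}=\varepsilon$, and set
\begin{equation}\label{eq:dirac}
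\Psi=\sum_{j=1}^N\alpha_j\rho_j,\qquad \Psi^\dagger=\sum_{j=1}^N\alpha_j^*\rho_j^\dagger,\qquad
\rho(x)=\frac{2\,\mathbf e\,e^{i(W\cdot x+b)}}{\sqrt{(2\pi)^4\lambda P(W)E}} .
\end{equation}
The splitting into two eigenspaces, which keeps $\Psi^\dagger$ conjugate to $\Psi$, is taken from \cite{FHMR}. The differences are that each neuron carries one spinor rather than a full basis, and that the width is random.

\begin{proposition}\label{prop:dirac}
For every $\lambda>0$, all smeared correlators of \eqref{eq:dirac} equal those of the free Dirac field, with no cutoff.
\end{proposition}

\begin{proof}
Each neuron is a block with the single Gaussian pair $(\alpha,\varepsilon\alpha^*)$, so $w$ has only a component of degree two. For a Schwartz function $f$, the quantity $|\rho(f)|$ is bounded, and Lemma \ref{lem:poisson} applies. At fixed $W$ we have $\E[\varepsilon\,\mathbf e\mathbf e^\dagger]=\mathcal D(W)/4E$. Hence $\lambda\,\E[\varepsilon\rho(x)\rho(y)^\dagger]=G(x,y)$, and $e^{\lambda w}$ is the Gaussian functional with this propagator.
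\end{proof}

At a fixed width $N$, with $\lambda=N$ in \eqref{eq:dirac}, the $2n$-point function is the free one multiplied by $N(N-1)\cdots(N-n+1)/N^n$. The entire finite-width correction is this counting factor, and Poisson width removes it.

\subsection{Yukawa and Four-Fermion Couplings}

Interactions are introduced in \cite{Demirtas,FHMR} by multiplying the parameter density by $e^{-S_{\rm int}}$. For the network \eqref{eq:dirac} this prescription is exact.

Take $P(W)$ uniform on the ball $|W|\leq\Lambda$. The proof above then gives the free Dirac theory with momentum cutoff $\Lambda$, whose expectation we denote $\jb{\cdot}_\Lambda$. Let
\[
S_{\rm int}=\sum_I\int d^4x\,g_I(x)\,\Psi^I(x),
\]
where $\Psi^I$ runs over the non-constant even monomials in the eight components of $\Psi$ and $\Psi^\dagger$, and each coupling $g_I$ is an integrable function.

\begin{proposition}\label{prop:interactions}
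For every $\lambda>0$, all integrable couplings and every monomial $\mathcal O$ in the fields,
\begin{equation}\label{eq:deformed}
\E\big\langle\mathcal O\,e^{-S_{\rm int}}\big\rangle_\theta=\sum_{k\geq0}\frac{(-1)^k}{k!}\big\langle\mathcal O\,S_{\rm int}^k\big\rangle_\Lambda ,
\end{equation}
and both sides converge absolutely. The right side is the unnormalized correlator of the interacting cutoff theory.
\end{proposition}

\begin{proof}
We have $|\rho(x)|^2\leq C_\Lambda/\lambda$ for a constant $C_\Lambda$. At fixed $\theta$, a monomial has zero expectation unless it contains equally many factors $\Psi$ and $\Psi^\dagger$, say $n$ of each. In that case its expectation is, up to sign, an $n\times n$ determinant of the kernel $\sum_j\varepsilon_j\rho_j(x)\rho_j(y)^\dagger$. The determinant vanishes if $N<n$, and by Gram's inequality it is at most $(NC_\Lambda/\lambda)^n$ in modulus.

For $N\geq n$ we have $N^n\leq e^nN(N-1)\cdots(N-n+1)$. The mean modulus of the determinant is thus at most $C^n$, where $C=\max(1,eC_\Lambda)$. A monomial in $\mathcal OS_{\rm int}^k$ has $n\leq n_{\mathcal O}+4k$, where $n_{\mathcal O}$ is the degree of $\mathcal O$. The expansion of the left side of \eqref{eq:deformed} is therefore dominated by
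\begin{equation}\label{eq:domination}
C^{n_{\mathcal O}}\exp\Big(C^4\sum_I\|g_I\|_{L^1}\Big).
\end{equation}
We may exchange $\E$ with the sums and integrals, and each term then has its free value.
\end{proof}

For a Yukawa coupling, take $g_I$ proportional to $\chi\phi$, where $\chi$ is a volume cutoff and $\phi$ is an independent random scalar field. By \eqref{eq:domination}, the identity can also be averaged over $\phi$ whenever $\E\exp(c\int|\chi\phi|)<\infty$ for all $c$. The fermionic sector then contributes no finite-width error.

\section{Supersymmetry}\label{sec:susy}

In \cite{FHMR}, supersymmetry is built into an input layer that depends on the odd superspace coordinates $\eta$ through products $\xi\eta$, where the Grassmann parameters $\xi$ have constant density. At $\eta=0$ the integrand does not contain $\xi$. The total mass and all correlators of the lowest component therefore vanish, and reflection positivity would force that component to be zero. We instead apply Theorem \ref{thm:main} to the components of the superfield, which gives a normalized ensemble. It remains to see how supersymmetry acts on it.

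\subsection{Supersymmetry at Fixed Width and Input Weights}

We consider off-shell supersymmetry. This means that there are finitely many supercharges $Q$, each acting on the components of $\Phi$ as an odd linear differential operator with constant coefficients. Each $Q$ acts on multilinear forms by the graded Leibniz rule, and the Ward identities are $QZ=0$. Since $Q$ is a derivation of the product \eqref{eq:product} on even elements, they are equivalent to $Q\kappa=0$.

For the cosine network, let $\mathcal W$ denote the number of blocks, their sizes and all input weights $W_j$. Given $\mathcal W$, the field lies in a finite-dimensional space of trigonometric polynomials that is closed under derivatives and supercharges. The remaining average $Z_{\mathcal W}=\E[Z_\theta\,|\,\mathcal W]$ is a normalized integral over finitely many compact and Grassmann variables.

\begin{theorem}\label{thm:susy}
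A spectral theory satisfies the off-shell Ward identities $QZ=0$ if and only if the cosine network constructed for Theorem \ref{thm:main}(b) satisfies $QZ_{\mathcal W}=0$ for almost every $\mathcal W$.
\end{theorem}

\begin{proof}
One direction follows by averaging over $\mathcal W$. For the other, suppose that $Q\kappa=0$. In momentum space $Q$ acts on $k_n(W)$ as a matrix $q_n(W)$ with polynomial entries. The measure $q_n(W)k_n(W)\mu_n(dW)$ thus vanishes, so $Q\kappa_W=0$ for $\mu_n$-almost every $W$. Since $\mu_n$ is even, the same holds for $\kappa_{-W}$.

The sign flips in the proof of Lemma \ref{lem:blocks} do not change $W$, so \eqref{eq:oneblock} also holds conditionally on $W$. By \eqref{eq:conditional},
\begin{equation}
Z_{\mathcal W}=\prod_{\text{blocks}}\Big(1+c_n(W)\,\mathrm{Sym}(\kappa_W+\kappa_{-W})\Big),
\end{equation}
where $c_n(W)$ is a scalar and $\mathrm{Sym}$ is graded symmetrization. As $Q$ commutes with $\mathrm{Sym}$, it annihilates every factor, and hence the product.
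\end{proof}

Every spectral theory with unbroken off-shell supersymmetry is thus a positive mixture of finite-dimensional integrals, each exactly supersymmetric. If supersymmetry is spontaneously broken, so that a Ward identity fails, then no such mixture can reproduce the theory.

An immediate example is the free massive Wess--Zumino multiplet in four dimensions, with its auxiliary fields \cite{WessBagger}. Its propagators are polynomials in $W$ divided by $W^2+m^2$, so it is spectral. It is realized exactly and without a cutoff by blocks of two neurons.

\subsection{Interacting Supersymmetric Quantum Mechanics}

Let $U$ be a real polynomial of even degree at least two. On $L^2(\R)\otimes\C^2$, with position operator $q$ and matrices $\psi$ and $\bar\psi=\psi^\dagger$ obeying $\psi^2=0$ and $\{\psi,\bar\psi\}=1$, Witten's model \cite{Witten} is
\begin{equation}
Q=\bar\psi\,(\partial_q+U'),\qquad \bar Q=Q^\dagger,\qquad 2H=\{Q,\bar Q\}.
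\end{equation}
We may take the leading coefficient of $U$ positive, since changing its sign exchanges $\psi$ and $\bar\psi$. The spectrum of $H$ is discrete. There is a unique ground state $\Omega\propto e^{-U}$, annihilated by $Q$ and $\bar Q$. On superspace, with coordinates $X=(\tau,\eta,\bar\eta)$, define
\begin{equation}\label{eq:superfield}
\Phi(X)=g(X)\,q\,g(X)^{-1},\qquad g(X)=e^{-\tau H-\eta Q-\bar\eta\bar Q}.
\end{equation}
Up to constant factors, the components of $\Phi$ are $q$, $\psi$, $\bar\psi$ and the auxiliary field $U'(q)$.

\begin{corollary}\label{cor:sqm}
For every such $U$ there is a cosine network \eqref{eq:network}, of almost surely finite width, whose correlators at distinct times are the Euclidean ground-state correlators of the components of $\Phi$. It is normalized and reflection positive, and it is non-Gaussian if $\deg U\geq4$. Both supersymmetries hold exactly for almost every $\mathcal W$.
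\end{corollary}

\begin{proof}
Appendix \ref{app:sqm} extends the correlators to coincident times so that they form a spectral theory obeying the off-shell Ward identities. Apply Theorems \ref{thm:main}(b) and \ref{thm:susy}. Reflection positivity involves only distinct times and is inherited from the Hilbert space. The correlators of $q$ are continuous, and their equal-time limits are the moments of the density proportional to $e^{-2U}$, which is not Gaussian when $\deg U\geq4$.
\end{proof}

\section{Unitarity and the Size of a Neuron}\label{sec:rigidity}

The networks of Theorem \ref{thm:main} have unbounded width and, for interacting theories, blocks of unbounded size. We now show that both features are forced by unitarity.

Call a theory \emph{unitary} if, at distinct times, its correlators are the Euclidean continuations of the vacuum expectation values of graded fields on a Hilbert space. These are operator-valued tempered distributions, closed under adjoints, on the domain that they generate from an even vacuum $\Omega$. Time translations are implemented by $e^{itH}$, with $H\geq0$ and $\ker H=\C\Omega$. This holds under the Osterwalder--Schrader axioms \cite{OS}, but we need neither Lorentz invariance nor a mass gap.

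We use two standard consequences. First, by analytic continuation, $\kappa^{(n)}$ vanishes at distinct times if and only if the $n$-th truncated vacuum expectation value vanishes. Second, since $e^{-aH}$ converges strongly to the projection onto $\Omega$, a cumulant tends to zero when its arguments split into two groups that move apart in time. The theory is \emph{generalized free} if $\kappa^{(n)}=0$ at distinct times for all $n>2$, and \emph{trivial} if this holds for all $n\geq1$.

The architectures in this section are general. A \emph{unit with $M$ Grassmann parameters} is a random field that depends in any way, through any number of layers, on ordinary parameters and on at most $M$ Grassmann parameters, with any normalized even density. We require that its correlators exist and that it vanish when the Grassmann parameters are set to zero. The last condition is automatic for fermions. A product of more than $M$ of its values is zero, so its generating functional $1+w$ has degree at most $M$. The fermionic neurons of \cite{FHMR} are of this kind.

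\begin{theorem}\label{thm:rigidity}
Fix $M$, and suppose that a unitary theory is either
\begin{enumerate}
\item[(a)] the sum of $L$ i.i.d.\ units with $M$ Grassmann parameters, where $L$ is independent of the units, has finite moments and has positive mean; or
\item[(b)] the limit, correlator by correlator as $N\to\infty$, of sums of $N$ i.i.d.\ such units, whose law may depend on $N$.
\end{enumerate}
Then the theory is generalized free. In case (a), it is trivial if $L$ is bounded. If in case (a) it is fermionic and non-trivial and $M=2$, then $L$ is Poisson.
\end{theorem}

\begin{proof}
We show that $\kappa^{(n)}=0$ at distinct times for $n>M$. Lemma \ref{lem:truncation} in Appendix \ref{app:truncation} then implies that the theory is generalized free.

In case (b), write the generating functionals as $(1+w_N)^N=e^{\kappa_N}$. Then $\kappa_N\to\kappa$ in each degree, and
\[
Nw_N=N\big(e^{\kappa_N/N}-1\big)\to\kappa .
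\]
Hence $\kappa$ has degree at most $M$.

In case (a), $e^\kappa=F(w)$ with $F(t)=\sum_km_kt^k/k!$, as in \eqref{eq:compound}. Since $m_1>0$, we can invert this as a formal power series:
\begin{equation}\label{eq:inverse}
w=R(\kappa),\qquad R(t)=\sum_{j\geq1}r_jt^j,\qquad F(R(t))=e^t,\qquad r_1\neq0.
\end{equation}
Assume that the theory is non-trivial. Let $\mathbf f=(f_1,\dots,f_n)$ be test functions supported in disjoint bounded time intervals, with an even number of odd entries. Evaluate \eqref{eq:inverse} on $k$ time translates of $\mathbf f$, and move the translates apart one at a time.

The term $\kappa^j$ is $j!$ times a signed sum, over partitions of the $kn$ arguments into $j$ parts, of products of cumulants. By clustering, only partitions in which every part lies within one translate survive. These have $j\geq k$, with equality only for the partition into the translates themselves. The left side of \eqref{eq:inverse} is zero whenever $kn>M$.

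First take $n$ to be the smallest order with a non-zero cumulant at distinct times, and choose $\mathbf f$ with $\kappa^{(n)}(\mathbf f)\neq0$. Smaller parts contribute nothing, so the limit is $k!\,r_k\,\kappa^{(n)}(\mathbf f)^k$. Hence $r_k=0$ for $kn>M$, and $R$ is a polynomial, of some degree $\nu\geq1$.

Now take any $n$ and $\mathbf f$, and put $k=\nu$. Only $j=\nu$ contributes, and the limit is $\nu!\,r_\nu\,\kappa^{(n)}(\mathbf f)^\nu$. Hence $\kappa^{(n)}(\mathbf f)=0$ whenever $\nu n>M$, which proves the claim.

If $L$ is bounded, then $F$ is a polynomial, and $F(R(t))=e^t$ is impossible. The theory must then be trivial. If the theory is fermionic and non-trivial and $M=2$, then $\nu=1$. Thus $F(t)=e^{m_1t}$, and $L$ has the factorial moments of a Poisson variable, which determine its law.
\end{proof}

Taking $L=1$ shows that no network with a bounded total number of Grassmann parameters realizes a non-trivial unitary fermionic theory, whatever its architecture. In particular, the $1/N$ four-fermion interaction of \cite{FHMR} cannot belong to a unitary theory at any fixed width, even without a cutoff. The last statement of the theorem shows that the Poisson law in \eqref{eq:dirac} is the only possible one for such neurons.

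\section{Conclusions}

We have shown that Grassmann networks realize fermionic field theories exactly when their width is random and almost surely finite.

In Section \ref{sec:univ} we represented every theory with tempered correlators of uniform order by a single hidden layer. Each cumulant is carried by blocks of neurons with correlated phases, and the Poisson law assembles the cumulants into correlators. Fermions require only Gaussian Grassmann output weights, while for bosons we used nilpotent or complex ones. In Section \ref{sec:applications} we obtained the free Dirac spinor without a cutoff at any mean width, and showed that its cutoff version can be deformed by local interactions without finite-width error.

In Section \ref{sec:susy} we showed that spectral theories with off-shell supersymmetry are mixtures of finite-dimensional supersymmetric integrals. This gave interacting, reflection-positive supersymmetric networks in one dimension. Finally, Section \ref{sec:rigidity} located the boundary of these results. For unitary fermionic theories, a bounded total number of Grassmann parameters gives only the trivial theory, and i.i.d.\ units of bounded size give only generalized free theories. Blocks of unbounded size give every theory of uniform order.

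Two questions seem especially natural. The first is how small the variance of the Pfaffian estimators can be made, since this is where any sign problem of the target must reappear. The second is whether the cutoffs in Proposition \ref{prop:interactions} can be removed directly in parameter space. Because the width introduces no error, that would construct an interacting continuum theory from its action using finite networks alone.

\appendix

\section{Correlators of Supersymmetric Quantum Mechanics}\label{app:sqm}

We construct the spectral theory used in Corollary \ref{cor:sqm}.

\subsection*{Ordered Correlators}

Supersymmetry acts on superspace by
\[
\tau\to\tau+\bar\epsilon\eta+\epsilon\bar\eta,\qquad \eta\to\eta+\epsilon,\qquad \bar\eta\to\bar\eta+\bar\epsilon .
\]
The differences $\eta_{21}=\eta_2-\eta_1$ and $\bar\eta_{21}=\bar\eta_2-\bar\eta_1$ are invariant, and so is the interval
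\[
t_{21}=\tau_2-\tau_1+\eta_2\bar\eta_1+\bar\eta_2\eta_1 .
\]
The Baker--Campbell--Hausdorff formula gives
\[
K_{21}:=g(X_1)^{-1}g(X_2)=\exp\big(-t_{21}H-\eta_{21}Q-\bar\eta_{21}\bar Q\big).
\]
For $\tau_1\leq\dots\leq\tau_n$, the correlator of \eqref{eq:superfield} is
\begin{equation}
\mathcal M(X_1,\dots,X_n)=\big\langle\Omega,\;q\,K_{21}\,q\,K_{32}\cdots K_{n,n-1}\,q\,\Omega\big\rangle .
\end{equation}
It depends only on invariants. So does its truncated part $\mathcal M^T$, defined by the usual sum over partitions with the order kept within each part.

Put $u_i=\tau_{i+1}-\tau_i$. We claim that the components of $\mathcal M^T$ are smooth on the closed orthant $u_i\geq0$, and that all their derivatives decay exponentially.

The operator $H$ is a direct sum of two Schr\"odinger operators with confining polynomial potentials. For such an operator the smooth vectors are exactly the Schwartz functions, and the norms $\|(1+H)^kv\|$ define the Schwartz topology \cite{BBR}. On this space $q$, $Q$ and $\bar Q$ are continuous, and $e^{-uH}$ is smooth for $u\geq0$. This gives smoothness, with bounded derivatives.

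Let $\Pi$ be the projection onto $\Omega$ and let $\Delta>0$ be the gap. Then $e^{-uH}-\Pi$ and its derivatives are $O(e^{-\Delta u})$ in each of these norms. Fix $i$, and replace $e^{-u_iH}$ by $\Pi$ in every correlator that enters $\mathcal M^T$. This changes each derivative of $\mathcal M^T$ by $O(e^{-\Delta u_i})$, uniformly in the other gaps. After the replacement every correlator factorizes across the $i$-th gap, because $Q\Pi=\bar Q\Pi=H\Pi=0$, so the truncated function vanishes. Choosing the largest gap proves the claim.

\subsection*{Contact Terms}

We order the fields with supersymmetric step functions, as is done for supersymmetric Wilson lines \cite{AndreevTseytlin}:
\begin{equation}\label{eq:superorder}
\kappa^{(n)}(X_1,\dots,X_n)=\sum_{\pi\in S_n}\mathcal M^T(X_{\pi(1)},\dots,X_{\pi(n)})\prod_{i=1}^{n-1}\Theta\big(t_{\pi(i+1),\pi(i)}\big).
\end{equation}
Here $\Theta(u+\sigma)=\Theta(u)+\sigma\delta(u)+\frac12\sigma^2\delta'(u)$, where $\sigma$ is the nilpotent part of the interval and $\sigma^3=0$.

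In each term the step functions depend on distinct gaps and are supported in the closed orthant. Their product with $\mathcal M^T$ is therefore well defined and obeys the Leibniz rule. Both factors are invariant, so $\kappa^{(n)}$ satisfies the Ward identities. It is even and symmetric in the $X_i$, so its components are graded symmetric. At distinct times it is the ordinary time-ordered truncated correlator. Thus $Z=e^\kappa$ is a supersymmetric extension of the Euclidean correlators.

\subsection*{Momentum-Space Bound}

Consider the term of \eqref{eq:superorder} with $\pi$ the identity; the others are relabelings. Choose the power $\sigma^{m_i}$, with $m_i\in\{0,1,2\}$, on the $i$-th link. Put $E_i=W_1+\dots+W_i$ and $E_0=0$. The Fourier transform is $\delta(\sum_jW_j)$ times a function bounded by
\[
C\prod_{i=1}^{n-1}\jb{E_i}^{m_i-1}.
\]
For $m_i=1,2$ these are the factors from $\delta$ and $\delta'$. For $m_i=0$ the decay follows from one integration by parts in $u_i$.

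If $m_i=2$, then $\sigma^2$ contains both odd coordinates of the $i$-th point. For $i>1$ this forces $m_{i-1}=0$. Since $\jb{E_i}\leq2\jb{E_{i-1}}\jb{W_i}$, the two links together contribute at most $2\jb{W_i}$. For $i=1$ the link contributes $\jb{W_1}$. The function is therefore bounded by $C_n\prod_j\jb{W_j}$. This verifies Definition \ref{def:spectral} with $s=3$, which in turn implies \eqref{eq:order}.

\section{Theories with Finitely Many Cumulants}\label{app:truncation}

For scalar Wightman fields the following result goes back to \cite{GreenbergLicht,Robinson}. We give a proof that covers fermions and mixed systems.

\begin{lemma}\label{lem:truncation}
If the truncated vacuum expectation values of a unitary theory vanish above some order $M$, then they vanish above order two.
\end{lemma}

\begin{proof}
Let $\omega$ be the vacuum expectation value and $\omega^T$ its truncated part, both regarded as functionals on the free algebra generated by the smeared fields. Equip this algebra with the graded coproduct for which the fields are primitive. Then $\omega$ is the convolution exponential of $\omega^T$. A nested graded commutator $C$ of fields is again primitive, so in each term of the exponential it lies within a single factor. For words $X$ and $Y$ this gives
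\begin{equation}\label{eq:primitive}
\omega(XCY)=\sum\pm\,\omega^T(X'CY')\,\omega(X''Y''),
\end{equation}
where the sum is over splittings of $X$ and $Y$ into complementary subwords.

Let $\g_1$ be the span of the fields as operators, and let $\g_{k+1}$ be the span of $[\g_k,\g_1\}$. These spaces are closed under adjoints and time translations, and the Jacobi identity gives $[\g_j,\g_k\}\subset\g_{j+k}$. By \eqref{eq:primitive}, $\g_k=0$ for $k>M$. Unless all fields vanish, there is a largest $\ell$ with $\g_\ell\neq0$.

\smallskip
\emph{Step 1: if $C\in\g_k$ is homogeneous and $2k>\ell$, then $C\Omega$ and $C^*\Omega$ are multiples of $\Omega$.} Put $C(t)=e^{itH}Ce^{-itH}$. We have $[C^*,C(t)\}\in\g_{2k}=0$, so
\[
\jb{C\Omega,e^{itH}C\Omega}=\pm\jb{C^*\Omega,e^{-itH}C^*\Omega}.
\]
The left side has spectrum in $[0,\infty)$ and the right side in $(-\infty,0]$. Both spectral measures are thus concentrated at zero, and $\ker H=\C\Omega$. The multiples vanish if $C$ is odd, because $\Omega$ is even.

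\smallskip
\emph{Step 2: $\g_2$ consists of scalars.} An element of $\g_\ell$ graded-commutes with all fields, so by Step 1 it is a scalar. Suppose that $\ell\geq3$. Then Step 1 also applies to $B\in\g_{\ell-1}$, and gives $\omega([B,A\})=0$ for every field $A$. Hence $\g_\ell=0$, a contradiction. So $\ell\leq2$.

\smallskip
\emph{Step 3: $\omega^T$ is graded symmetric in orders $n\geq3$.} Let $C$ be the graded commutator of two fields. By Step 2 it acts as a scalar $c=\omega(C)=\omega^T(C)$, which is zero if $C$ is odd. The left side of \eqref{eq:primitive} is then $c\,\omega(XY)$, and this equals the term with $X'$ and $Y'$ empty. Induction on the length of $XY$ gives $\omega^T(XCY)=0$ whenever $XY$ is non-empty.

\smallskip
\emph{Step 4.} Subtract constants from the fields so that their expectation values vanish. This does not change $\omega^T$ in orders $n\geq2$. For $n\geq3$, Step 3 gives
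\[
\omega^T\big(A(t)A_2\cdots A_n\big)=\pm\,\omega^T\big(A_2\cdots A_nA(t)\big).
\]
The left side is a finite linear combination of functions $\jb{A^*\Omega,e^{-itH}X\Omega}$, and the right side of functions $\jb{X^*\Omega,e^{itH}A\Omega}$. Since $A\Omega$ and $A^*\Omega$ are orthogonal to $\ker H$, the two sides are Fourier transforms of finite measures carried by $(-\infty,0)$ and $(0,\infty)$, respectively. Both therefore vanish.
\end{proof}

\end{document}
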